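# Oracle Complexity Bounds for Convex Nash Equilibrium Problems with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting plane methods with accuracy certificates solve a convex Nash equilibrium problem in $n$ variables to relative accuracy $\delta$ in $O(n\ln(n/\delta))$ oracle calls. We prove that $\Omega(n\ln(1/\delta)/\ln n)$ calls are necessary when $n$ is large, no player controls more than half of the variables, and $\delta\le n^{-C}$ for an absolute constant $C$. The bound covers randomized algorithms, players with one variable each, and an oracle that reveals every player's cost as a function of that player's own strategy. With this oracle, zero-sum games with Lipschitz convex-concave pairwise interactions between scalar players can be solved in $O(n)$ calls at any fixed polynomial accuracy. Our hard instances are of this kind, so for this class the logarithm in the denominator is necessary. A restriction on $\delta$ is necessary too. If the strategy sets are Euclidean balls or have bounded dimension, $O(\delta^{-2}\ln^3(2/\delta))$ subgradient calls suffice for any number of players.

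*Key words:* convex Nash equilibrium; oracle complexity; lower bounds; cutting plane methods; accuracy certificates

## 1. Introduction.

Consider a game of $m$ players. Player $i$ selects $x_i$ in a known solid $X_i\subset\mathbb R^{n_i}$ (a compact convex set with nonempty interior) and pays $F_i(x)=F_i(x_i,x_{-i})$. Put $X=\prod_iX_i$ and $n=\sum_in_i$. The costs are defined at least on $\operatorname{int}X$.

Following Nemirovski, Onn, and Rothblum [11], we call this Nash equilibrium problem (NEP) *convex* if every $F_i$ is convex in $x_i$ and concave in $x_{-i}$, and $F=\sum_iF_i$ is convex. The function
$$\Psi(x,y)=\sum_i\,[F_i(x)-F_i(y_i,x_{-i})]$$
is then convex in $x$, concave in $y$, and zero for $x=y$. The task is to find an *$\epsilon$-equilibrium*, that is, a point $\hat x$ with
$$\epsilon_{\rm N}(\hat x):=\sup_{y\in\operatorname{int}X}\Psi(\hat x,y)\le\epsilon .$$

We measure accuracy relative to an upper bound $W$ on the *stake* of the game,
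$$\sup_{x\in\operatorname{int}X}\ \sum_i\Big[\sup_{u\in\operatorname{int}X_i}F_i(u,x_{-i})-\inf_{u\in\operatorname{int}X_i}F_i(u,x_{-i})\Big].$$
For one player, this is the variation of the objective. The costs are accessed through one of two oracles.

- The *$\Phi$-oracle* of [11], given $x$, returns $\Phi(x)=(\Phi_1(x),\dots,\Phi_m(x))$, where $\Phi_i(x)$ is a subgradient of $F_i(\cdot,x_{-i})$ at $x_i$.
- The *section oracle*, given $x$, returns all $m$ functions $F_i(\cdot,x_{-i})$. It therefore supplies values, subgradients, best responses, and proximal steps.

In [11], convex NEPs are solved as monotone variational inequalities, using cutting planes and accuracy certificates. With the center of gravity method, this takes $O(n\ln(nW/\epsilon))$ calls. We ask how much can be saved when the variables are spread over many players.

The familiar lower bounds leave this open. Convex minimization on a cube takes order $n\ln(W/\epsilon)$ calls (Nemirovski and Yudin [12], Braun et al. [2]). However, its hard objectives cannot serve as a cost shared by several players, because they are not concave in $x_{-i}$. Giving each player a separate objective yields only $\max_in_i\cdot\ln(W/\epsilon)$, since one call serves all players.

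Lower bounds for bilinear and quadratic problems are given by Ouyang and Xu [15], Braverman et al. [3], Dereziński et al. [6], and Luo et al. [9]. Such problems cannot force more than $n+1$ calls, which determine an affine $\Phi$. For players of bounded dimension, we know of no earlier bound in which $n$ multiplies a growing function of $1/\epsilon$.

**Example.** A *network game* has $n$ players with $X_i=[0,1]$ and
$$F_i(x)=\sum_{j\ne i}\psi_{ij}(x_i,x_j),\qquad \psi_{ij}(s,t)=-\psi_{ji}(t,s),$$
where each $\psi_{ij}$ is convex in $s$ and concave in $t$. It is *$W$-Lipschitz* if every $\psi_{ij}$ is $W$-Lipschitz in each variable. Network games are convex NEPs. They are nonlinear relatives of the games with pairwise interactions in [11, §3.1.2] and Cai et al. [4].

Put $\ell=\ln(W/\epsilon)/\ln n$. Once $n$ and $\ell$ exceed an absolute constant, our results place the section-oracle complexity of $W$-Lipschitz network games between
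$$\Omega(n\ell)\qquad\text{and}\qquad O\big(n\ell\min\{\ell,\ln n\}\big).$$
For fixed $\ell$ it is thus $\Theta(n)$, whereas the cutting plane bound is of order $n\ln n$.

Section 2 records the cutting plane bounds, and §3 states the lower bound. Section 4 shows why that bound has a logarithm in the denominator and a restriction on the accuracy. Proofs are collected in §5. Throughout, we count oracle calls only, and algorithms have Borel decision rules.

## 2. What accuracy certificates provide.

For a convex NEP with stake at most $W$,
$$|\Psi|\le W,\qquad \Psi(x,y)\le\langle\Phi(x),x-y\rangle,\qquad \langle\Phi(x),y-x\rangle\le W. \tag{1}$$
The last inequality says that $\Phi$ is semibounded in the sense of [11], with $\operatorname{Var}_X(\Phi)\le W$. Let
$$\nu=n-\max_in_i .$$
The following benchmark is a direct consequence of [11].

**Proposition 2.1.** *Let $\epsilon\le W/2$. An $\epsilon$-equilibrium of a convex NEP with stake at most $W$ can be found in $O(n\ln(nW/\epsilon))$ calls to the $\Phi$-oracle. If $m\ge2$, it can be found in $O(\nu\ln(\nu W/\epsilon))$ calls to the section oracle.*

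## 3. The main result.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_m$ be arbitrary solids with $\nu\ge C$, and let $W/\epsilon\ge\nu^C$. Suppose that a randomized algorithm makes at most $T$ calls to the section oracle and, on every convex NEP on $X$ with stake at most $W$, returns an $\epsilon$-equilibrium with probability at least $1/2$. Then*
$$T\ \ge\ \frac{\nu\,\ln(W/\epsilon)}{C\,\ln\nu}. \tag{2}$$
*If all $X_i=[0,1]$, the conclusion holds even for algorithms that are only required to solve $W$-Lipschitz network games.*

### 3.1. Discussion.

The hard costs are continuously differentiable, so the theorem also applies to the $\Phi$-oracle. If no player owns more than half of the variables, then $\nu\ge n/2$. In the stated range of accuracies, neither bound of Proposition 2.1 can then be improved by more than a factor $O(\ln n)$. The same limitation applies to building a certificate with residual $\epsilon$, since such a certificate yields an $\epsilon$-equilibrium [11, Proposition 3.4].

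The proof places a fresh quadratic game in a small neighborhood of the equilibrium of the preceding one. Gluing quadratics at decreasing scales goes back to [12, Chapter 7], and we use Gaussian matrices in the spirit of [3].

The additional difficulty is that a pairwise interaction sees only two variables. A modification near a point therefore becomes visible as soon as *one* coordinate of a query is nearly correct. We show that an algorithm cannot locate even one coordinate of the next equilibrium in fewer than order $\nu$ calls.

## 4. Limits of the lower bound.

### 4.1. The logarithm in the denominator.

**Theorem 4.1.** *Let $n\ge2$ and $\ell=\ln(W/\epsilon)/\ln n\ge1$. A deterministic algorithm finds an $\epsilon$-equilibrium of every $W$-Lipschitz network game with $n$ players in $O(n\ell^2)$ calls to the section oracle.*

Together with Theorem 3.1, this gives an exact order.

**Corollary 4.1.** *Fix $\ell\ge C$ and let $\epsilon=Wn^{-\ell}$. As $n\to\infty$, the deterministic and randomized section-oracle complexities of $W$-Lipschitz network games are both $\Theta(n)$, with constants depending on $\ell$.*

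The algorithm discretizes the strategies on successively refined grids, as is common in separable optimization (Hochbaum and Shanthikumar [8]). It queries a coarse grid exhaustively. Convexity makes the unqueried part of the payoff matrix entrywise nonnegative, and this allows the fine grid to be handled with $o(n)$ further calls.

That step minimizes a regularizer subject to all previous cuts, as in totally corrective boosting (Warmuth et al. [18]). For another use of movement bounds on nested sets, see Martínez-Rubio and Guzmán [10].

### 4.2. The restriction on the accuracy.

Suppose that every $X_i$ has a known $\vartheta$-self-concordant barrier $\varphi_i$, with $\vartheta\ge1$. Let $c_i$ be its minimizer, and normalize $\varphi_i(c_i)=0$. Euclidean balls of any dimension admit $\vartheta=1$, and solids of dimension at most $d$ admit $\vartheta=O(d)$ (Nesterov and Nemirovskii [14]).

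**Algorithm 4.1.** Given $T\ge2$, put $\Theta=\vartheta\ln T$ and $Y_i=c_i+(1-1/T)(X_i-c_i)$. Each player keeps its own quantities $g_t,v_t,\beta_t,S_t$, starting with $S_0=0$.

*Step $t=1,\dots,T$:*

(i) Player $i$ chooses
$$x_i^t\in\operatorname*{argmin}_{u\in Y_i}\Big\{\sum_{s<t}(1-\beta_s)\langle g_s,u\rangle+\frac{S_{t-1}}{4\Theta}\varphi_i(u)\Big\}.$$

(ii) After one call at $x^t$, the player sets $g_t=\Phi_i(x^t)$ and
$$v_t=\max_{u\in X_i}\langle g_t,u-x_i^t\rangle,\qquad \beta_t=\min\Big\{1,\frac{16\Theta v_t}{S_{t-1}}\Big\},\qquad S_t=S_{t-1}+\beta_tv_t,$$
with $\beta_t=1$ if $S_{t-1}=0$.

*Output:* $\hat x=(1-\theta)T^{-1}\sum_tx^t+\theta c$, where $\theta=\min\{1,800\,\Theta^{3/2}T^{-1/2}\}$.

**Theorem 4.2.** *On every convex NEP with stake at most $W$ whose strategy sets have these barriers, Algorithm 4.1 achieves*
$$\epsilon_{\rm N}(\hat x)\le 6\theta W\le 4800\,W\,\frac{(\vartheta\ln T)^{3/2}}{\sqrt T}.$$

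The number of players does not appear. For scalar players and $W/\epsilon=n^{1/3}$, for instance, $o(n)$ calls suffice, so (2) fails. For Euclidean balls of unrestricted dimension and the $\Phi$-oracle, the rate is optimal up to the logarithm, already for one player [2, 12].

Convergence of no-regret play in such games is due to Even-Dar et al. [7]. Our algorithm uses barrier regularization (Abernethy et al. [1]) and a self-tuning rule like that of de Rooij et al. [5]. Adding the usual regret bounds would replace $W$ by the sum of the players' separate worst-case variations, which can be far larger. To avoid this, we show that a player may discard unusually large subgradients. We then use an argument from Nikishin's factorization theory (see Pisier [16]).

**Remark.** On $[-1,1]^m$, certifying accuracy $L/100$ for all monotone operators with $\|\Phi\|_1\le L$ takes $\Omega(m)$ calls, because it includes convex minimization [2, 12]. A convex NEP whose operator obeys the same bound has stake at most $4L$, so Theorem 4.2 solves it to that accuracy in $O(1)$ calls.

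To verify the bound on the stake, note that $\Psi\le2L$ by (1). For $y'=y-s(x-y)$ with $s>0$ small, convexity gives $s\Psi(x,y)\ge-\Psi(y',y)\ge-2sL$. Thus $|\Psi|\le2L$.

### 4.3. Comment.

Three questions remain open. For general convex NEPs, a factor $\ln\nu$ separates Theorem 3.1 from Proposition 2.1. For network games and unbounded $\ell$, the remaining factor is $\min\{\ell,\ln n\}$. We also do not know whether Theorem 4.1 holds for the $\Phi$-oracle. The constant $C$ in our proof is large, and we have not optimized it.

## 5. Proofs.

Auxiliary notation is local to each subsection. For vectors, $|\cdot|$ is the Euclidean norm.

### 5.1. Proof of Proposition 2.1.

Apply [11, Theorem 4.1] to the center of gravity method, in coordinates where the domain is in John's position. This gives the following statement. If a vector field $g$ on the interior of a known solid $Y\subset\mathbb R^d$ satisfies $\langle g(y),u-y\rangle\le W$ for all $u\in Y$, then $O(d\ln(dW/\epsilon))$ evaluations yield points $y^t$ and convex weights $\xi_t$ with
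$$\sum_t\xi_t\langle g(y^t),y^t-y\rangle\le\epsilon/2\qquad\text{for all }y\in Y.$$
The first claim follows from (1) and the convexity of $\Psi(\cdot,y)$.

For the second claim, let $n_1$ be largest and take $Y=\prod_{i>1}X_i$. Given $x_{-1}$, one call yields an interior $\epsilon/2$-best response $x_1$. A second call yields $g(x_{-1})=(\Phi_i(x))_{i>1}$. The resulting profiles satisfy $\sum_t\xi_t\Psi(x^t,y)\le\epsilon$ for every $y$, so their weighted average is an $\epsilon$-equilibrium. □

### 5.2. Proof of Theorem 3.1.

Put $N=\lceil\nu/2\rceil$. We may assume $N\ge300$.

**1⁰. One entry of an inverse.** Let $A$ be an $N\times N$ matrix with independent standard normal entries. We use the bound of Sankar et al. [17, Theorem 3.3], in the form
$$\Pr\{\sigma_{\min}(A)\le\delta\}\le3\sqrt N\,\delta . \tag{3}$$

**Lemma 5.1.** *Fix unit vectors $b,e$. Suppose that a deterministic procedure runs at most $N/4$ adaptive rounds, learning one product $Ar$ and one product $A^Tl$ in each, and then outputs a number $g$. Then*
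$$\Pr\{\|A\|\le N,\ |g-e^TA^{-1}b|\le N^{-16}\}\le13N^{-3}.$$

*Proof.* Let $\mathcal R$ and $\mathcal L$ be the spans of the vectors $r$ and $l$. Gaussian conditioning, applied one product at a time, shows that given the transcript,
$$A=\bar A+P_{\mathcal L^\perp}GP_{\mathcal R^\perp}$$
in distribution. Here $\bar A=A-P_{\mathcal L^\perp}AP_{\mathcal R^\perp}$ is known, and $G$ is a fresh Gaussian matrix. We first prove that
$$\Pr\{\operatorname{dist}(b,A\mathcal R)\le\eta\}\le6N\eta. \tag{4}$$

The matrix $\bar A$ maps $\mathcal R^\perp$ into $\mathcal L$, so it annihilates some unit vector $q\in\mathcal R^\perp$. Given the transcript, $Aq=P_{\mathcal L^\perp}Gq$ is independent of the restriction of $A$ to $q^\perp$. Choose a unit vector $h\perp A(q^\perp)$ as a function of that restriction. Then
$$\sigma_{\min}(A)\le|A^Th|=|h^TAq|,$$
and $h^TAq$ is conditionally a centered normal variable of variance at most 1. Hence, for $\delta\le1$, the event $\sigma_{\min}(A)\le\delta$ has probability at least $\delta/2$ given the transcript.

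Let $E_M$ be the event that $|b-Ar|\le\eta$ for some $r\in\mathcal R$ with $|r|\le M$. It depends only on the transcript. Let $u$ be a left singular vector for $\sigma_{\min}(A)$. On $E_M\cap\{\sigma_{\min}\le\delta\}$ we have $|u^Tb|\le\eta+\delta M$.

Up to sign, $u$ is uniform on the sphere and independent of $\sigma_{\min}$. Since $\Pr\{|u^Tb|\le s\}\le\sqrt Ns$, (3) gives
$$\tfrac\delta2\Pr(E_M)\le3N\delta(\eta+\delta M).$$
Divide by $\delta$, let $\delta\to0$, and then let $M\to\infty$. This proves (4). The same bound holds for $\operatorname{dist}(e,A^T\mathcal L)$.

Choose orthonormal bases of $\mathcal L^\perp$ and $\mathcal R^\perp$ from the transcript. If $\|A\|\le N$ and both distances exceed $\eta$, then some basis vectors $p\in\mathcal L^\perp$ and $q\in\mathcal R^\perp$ satisfy
$$|e^TA^{-1}p|\,|q^TA^{-1}b|\ge\eta^2N^{-3}. \tag{5}$$

Fix a pair $(p,q)$ of basis vectors. The variable $\gamma=p^TAq$ is standard normal given the transcript and $A-\gamma pq^T$. By Cramer's rule, $f(\gamma)=e^TA^{-1}b$ is a ratio of affine functions, so it is constant or injective. Moreover, $|f'|$ is the left side of (5). Therefore the set of $\gamma$ satisfying (5) and $|f(\gamma)-g|\le\rho$ has length at most $2\rho N^3/\eta^2$. Its probability is at most $\rho N^3/\eta^2$.

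Summing over pairs bounds the total probability by $12N\eta+\rho N^5/\eta^2$. Take $\eta=N^{-4}$ and $\rho=N^{-16}$. □

**2⁰. A patch that changes a coupling coefficient.** Put $\mu=N^{-20}$, $\beta=N^{-7/2}$, and $H=4+36N/\mu$, so that $3H\le N^{22}$. Define three $C^1$, piecewise quadratic functions on $\mathbb R$.

- The function $\sigma$ is odd and vanishes outside $[-4,4]$. On $[0,4]$, its derivative interpolates linearly the points $(0,1),(1,1),(2,-1),(4,0)$. Thus $\sigma(s)=s$ on $[-1,1]$, $|\sigma|\le5/4$, and $|\sigma''|\le2$.
- The function $\chi$ is even and vanishes outside $[-H,H]$. Its second derivative is $0$ on $(0,1)$, $6N$ on $(1,4)$, and $-\mu/2$ on $(4,H)$. It is constant on $[-1,1]$, and $|\chi|\le9NH\le\mu H^2/4$.
- The function $\omega$ takes values in $[0,1]$, equals 1 on $[-H,H]$, vanishes outside $[-3H,3H]$, and has $|\omega''|\le H^{-2}$.

For $|a|\le2N$, let
$$P_a(s,t)=a\sigma(s)\sigma(t)+[\chi(s)-\beta\sigma(s)]\,\omega(t)-[\chi(t)+\beta\sigma(t)]\,\omega(s).$$
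This function vanishes outside $[-3H,3H]^2$ and equals $ast-\beta(s+t)$ on $[-1,1]^2$. Wherever the second derivatives exist,
$$\partial_s^2P_a\ge-\mu/2,\qquad \partial_s^2P_a=0\ \text{ for }|s|<1. \tag{6}$$

Indeed, for $1<|s|<4$ the derivative equals $\omega(t)[6N+\sigma''(s)(a\sigma(t)-\beta)]\ge0$. For $4<|s|<H$ it equals $-\mu\omega(t)/2$. For $|s|>H$ its modulus is at most $(\mu H^2/4+5\beta/4)H^{-2}\le\mu/2$. Symmetrically, $\partial_t^2P_a\le\mu/2$, and $\partial_t^2P_a=0$ for $|t|<1$.

**3⁰. Nesting quadratic games.** Call $A$ *good* if $\|A\|\le N$ and $\|A^{-1}\|\le N$. By (3) and $\mathbb E\|A\|\le2\sqrt N$, a Gaussian matrix is good with probability at least $1/2$. For good $A$, put
$$Q_A(u,v)=\sum_{i,j=1}^N\Big[\frac\mu2(u_i^2-v_j^2)+A_{ij}u_iv_j-\beta(u_i+v_j)\Big].$$
With $b=N^{-1/2}(1,\dots,1)^T$, its saddle point $\zeta(A)$ solves
$$\begin{pmatrix}N\mu I&A\\A^T&-N\mu I\end{pmatrix}\zeta=N^{-2}\begin{pmatrix}b\\b\end{pmatrix}.$$
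Squaring the block matrix shows that its inverse has norm at most $N$. Consequently,
$$|\zeta(A)|\le\sqrt2/N,\qquad \big|\zeta(A)-N^{-2}(A^{-T}b,\,A^{-1}b)\big|\le\sqrt2\,N^{-19}. \tag{7}$$

Let $K$ be the largest integer with $N^{27+82K}\le W/\epsilon$. For $C\ge218$,
$$K\ge\frac{\ln(W/\epsilon)}{164\ln N}. \tag{8}$$
Draw $A^0,\dots,A^K$ independently from the Gaussian law conditioned on being good. Put $r_k=N^{-41k}$, $z^0=0$, and $z^{k+1}=z^k+r_k\zeta(A^k)\in\mathbb R^{2N}$. Define
$$\psi_{ij}(s,t)=\frac\mu2(s^2-t^2)+A^0_{ij}st-\beta(s+t)+\sum_{k=1}^Kr_k^2\,P_{A^k_{ij}-A^{k-1}_{ij}}\Big(\frac{s-z^k_i}{r_k},\frac{t-z^k_{N+j}}{r_k}\Big).$$

For $k\ge1$, let $I_l^k$ be the closed interval with center $z_l^k$ and radius $N^{22}r_k=N^{-19}r_{k-1}$. The $k$th patch vanishes unless $s\in I_i^k$ and $t\in I_{N+j}^k$. By (7),
$$I_l^k\subset(z_l^{k-1}-r_{k-1},\ z_l^{k-1}+r_{k-1}).$$
By (6), at most one patch therefore contributes to $\partial_s^2\psi_{ij}$ at a given $s$. The same holds for $t$. Thus $\psi_{ij}$ is $\mu/2$-strongly convex in $s$ and $\mu/2$-strongly concave in $t$.

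Let $\phi(u,v)=\sum_{i,j}\psi_{ij}(u_i,v_j)$, and let $\phi_k$ be the same sum with patches $1,\dots,k$ only. On the cube $z^k+r_k[-1,1]^{2N}$,
$$\phi_k(w)=\text{const}+r_k^2Q_{A^k}\big((w-z^k)/r_k\big).$$
This follows by induction. On that cube, $\phi_{k-1}$ is a quadratic with zero gradient at $z^k$. The $k$th patches replace its coupling matrix and add the linear term.

Hence $w^*=(u^*,v^*)=z^{K+1}\in(-1,1)^{2N}$ is the saddle point of $\phi$. For $w=(u,v)$, strong convexity and concavity give
$$\phi(u,v^*)-\phi(u^*,v)\ge\tfrac14N\mu\,|w-w^*|^2\ge N^{-20}|w-w^*|^2. \tag{9}$$

**4⁰. Distributing the variables.** Assign the players one by one to whichever of two teams currently has smaller total dimension. The final totals differ by at most $\max_in_i$, so each is at least $N$. Distribute the coordinates of $u$ within the first team and those of $v$ within the second, giving player $p$ some $k_p\le n_p$ of them.

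By John's theorem, applied to a projection of $X_p$, these coordinates can be taken to be affine functions of $x_p$ whose joint range contains $[-1,1]^{k_p}$ and lies in $[-N^{3/2},N^{3/2}]^{k_p}$. For $X_p=[0,1]$, use $2x_p-1$.

The owner of $u_i$ pays $\psi_{ij}(u_i,v_j)$ to the owner of $v_j$. This defines a convex NEP with $F\equiv0$. For scalar players it is a network game. The left side of (9) is a value of $\Psi$, so it bounds $\epsilon_{\rm N}$ from below.

The derivative $\partial_s\psi_{ij}$ is monotone in $s$, and the patches vanish near $s=\pm N^{3/2}$. Thus $|\partial_s\psi_{ij}|\le2N^{5/2}$ on the relevant square, and likewise for $\partial_t\psi_{ij}$. The stake is at most $8N^6\le N^7$.

Multiply all costs by $W/N^7$. The stake is now at most $W$, and in the scalar case the game is $W$-Lipschitz. By (9) and the choice of $K$, every $\epsilon$-equilibrium has $|w-w^*|\le r_K$. In particular, it has $w_l\in I_l^K$ for every $l$.

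**5⁰. Counting calls.** Fix the algorithm's random bits, and regard its output as query number $T+1$. Set $\tau_0=1$. For $k\ge1$, let $\tau_k$ be the index of the first query with $w_l\in I_l^k$ for *some* $l$, or $\infty$ if there is none. These indices are nondecreasing in $k$.

At a query preceding $\tau_k$, all patches of level $k$ or higher vanish identically on every returned section. This is because each section fixes the coordinates of the opposing team.

Call a level $k<K$ *fast* if $\tau_k<\infty$ and $\tau_{k+1}\le\tau_k+N/4$. Condition on $A^0,\dots,A^{k-1}$, which determine $z^k$ and $\tau_k$. Up to and including query $\tau_{k+1}$, the algorithm chooses the same points as on the game truncated at level $k$.

In the truncated game, queries before $\tau_k$ do not involve $A^k$. Each later query can be answered from one product with $A^k$ and one with its transpose. For $k=0$ the multiplied vectors are $v$ and $u$. For $k\ge1$ they are the two halves of the vector $\big(\sigma((w_l-z_l^k)/r_k)\big)_{l\le2N}$.

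If $w_l\in I_l^{k+1}$, then by (7) the number $N^2(w_l-z_l^k)/r_k$ is within $N^{-16}$ of entry $l$ of $((A^k)^{-T}b,(A^k)^{-1}b)$. Apply Lemma 5.1 to each of the $2N$ coordinates and each of the at most $N$ queries in question. Conditioning on goodness costs a factor of at most 2. So level $k$ is fast with probability at most $52/N$.

By Markov's inequality, at least $K/2$ levels are fast with probability at most $104/N<1/2$. This remains true after averaging over the algorithm's random bits. Hence some successful run has more than $K/2$ levels that are not fast. In that run $\tau_K\le T+1$, and so $T\ge KN/8$. Now (8) gives (2). □

### 5.3. Proof of Theorem 4.1.

Scale so that $W=1$. The stake is at most $n^2$. If $n$ is bounded or $\ell\ge\ln n$, Proposition 2.1 suffices. Assume therefore that $n$ is large and $\ell\le\ln n$. The symbol $\tilde O$ hides fixed powers of $\ln n$.

With $\psi_{ii}=0$, we have $\Psi(x,y)=\sum_{i,j}\psi_{ij}(x_i,y_j)=-\Psi(y,x)$. Put
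$$q=\lceil n^{1/25}\rceil,\qquad \theta=1/q,\qquad R=n^{1/5},\qquad \tau=\epsilon/36.$$
We describe a *phase* that, given $c\in[0,1]^n$, uses $O(n\ell)$ calls to produce $c^+$ with
$$\epsilon_{\rm N}(c^+)\le3\theta\,\epsilon_{\rm N}(c)+9\tau. \tag{10}$$
Since $\epsilon_{\rm N}\le n^2$ everywhere, $O(\ell)$ phases prove the theorem.

**1⁰. The grid.** Choose $K=O(\ell)$ with $n^2q^{-K}\le\tau$. The *nodes* of player $i$ are $c_i$ and the points of $[0,1]$ at distance $aq^{-k-1}$ from $c_i$, for integers $1\le k\le K$ and $q\le a\le q^2$. Each player has at most $M=2Kq^2+1$ nodes. Let $N\le nM$ be the total number of nodes.

The *coarse* nodes are $c_i$ and those at distances $q^{-k}$. For a node $s\ne c_i$, let $s^\flat$ be the coarse node farthest from $c_i$ on the segment from $c_i$ to $s$. Define
$$Df(s)=f(s)-f(c_i)-\frac{s-c_i}{s^\flat-c_i}\,[f(s^\flat)-f(c_i)],\qquad Df(c_i)=0 .$$
The function $Df$ vanishes at coarse nodes, and it is nonnegative when $f$ is convex.

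**Lemma 5.2.** *Let $x\in[0,1]$ and $|x-c_i|\ge q^{-K}$. There is a distribution $\pi$ on the nodes of player $i$ such that, for every convex $f$,*
$$\mathbb E_\pi[f+\theta^2Df]\le f(c_i)+(1-\theta)^2[f(x)-f(c_i)].$$

*Proof.* Translate and reflect so that $c_i=0$, $f(0)=0$, and $x>0$. The largest node $s\le x$ satisfies $s\ge(1-\theta)x$. Put $\lambda=(1-\theta)^2x/s\le1-\theta$.

Give mass $\lambda(1-\theta^2)$ to $s$, mass $\lambda\theta^2s/s^\flat$ to $s^\flat$, and the rest to 0. This is possible because $s/s^\flat\le q$. Then $\mathbb E_\pi f=\lambda f(s)-\lambda\theta^2Df(s)$ and $\mathbb E_\pi Df\le\lambda Df(s)$. Finally, convexity gives $\lambda f(s)\le(1-\theta)^2f(x)$. □

Define matrices indexed by nodes:
$$A_{(i,s),(j,t)}=\psi_{ij}(s,t),\qquad B_{(i,s),(j,t)}=\big(D\psi_{ij}(\cdot,t)\big)(s).$$
Then $A^T=-A$, and the entries of $B$ lie in $[0,2]$. Moreover, $B=(I-\Pi)^TA$ for a known linear map $\Pi$. This map sends each vector to one supported on coarse nodes and preserves the sum of each player's block.

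Let $\mathcal P$ be the product of the players' probability simplices. For $v\in\mathcal P$, write $\Psi(x,v)=\sum_{i,j,t}\psi_{ij}(x_i,t)v_{(j,t)}$.

**2⁰. What the oracle provides.** First query $c$, and every profile obtained from $c$ by moving one player to a coarse node. These $O(n\ell)$ calls determine $A\Pi w$ whenever all block sums of $w$ are equal. We use two further operations.

*Evaluating a vector.* Put $\delta=\tau/(3n^2M)$ and $\mathcal P_0=\{v\in\mathcal P:v_l\ge\delta\text{ for all }l\}$. Round $v\in\mathcal P_0$ to a vector $\tilde v\in\mathcal P$ whose entries have $\tilde O(1)$ binary digits, changing each entry by at most $\delta/2$. Then
$$v/2\le\tilde v\le2v,\qquad |u^TA(v-\tilde v)|\le\tau\quad\text{for all }u\in\mathcal P. \tag{11}$$

Number each player's nodes. For every node number and digit position, query the profile in which a player is at that node if the corresponding digit of $\tilde v$ is 1, and at $c_i$ otherwise. By additivity, these $\tilde O(M)$ calls determine the function $\Psi(\cdot,\tilde v)$. They therefore determine $A\tilde v$, $B\tilde v$, and $B^T\tilde v=A\Pi\tilde v-A\tilde v$.

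*Resolving a player.* Move that player alone from $c$ to each of its nodes, at a cost of at most $M$ calls. Let $U$ be the set of nodes of unresolved players, and let $w_U$ be $w$ with all entries outside $U$ replaced by zero. For $w,w'$ with zero block sums, put
$$\Delta(w,w')=\tfrac12\,w_U^T(B-B^T)w'_U .$$
Then $w^TAw'-\Delta(w,w')$ is known. Indeed, the terms involving a resolved player are known by antisymmetry. The remaining terms are known because
$$A-\tfrac12(B-B^T)=\tfrac12(\Pi^TA+A\Pi).$$

**3⁰. Generating cuts.** We maintain a convex set $Q$, initially $\mathcal P_0$, and intersect it with cuts of the form
$$u^T(A+\theta^2B)\tilde v\le-4\tau \tag{12}$$
until it is empty. Steps are grouped into *stages* $J=1,2,\dots$. Stage $J$ has a positive reference vector $r$ and a number $d$ satisfying
$$\sum_lu_l/r_l\le JN\quad(u\in Q),\qquad\quad r_l\sum_{k\in U}(B_{lk}+B_{kl})r_k\le d\quad(l\in U). \tag{13}$$
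Initially, $r$ is uniform in each block and $d=4n$.

Let $h(s)=\int_0^s\min\{t/R,1\}\,dt$, and put
$$\Lambda(u)=\sum_l\,[-\ln u_l+h(u_l/r_l)].$$
A step begins by computing $p=\operatorname{argmin}_Q\Lambda$, evaluating $p$, and resolving every player who has a node with $p_l>Rr_l$.

Let $Z=\{u\in Q:\Lambda(u)\le\Lambda(p)+R\}$. For $u\in Z$, put $z_l=u_l/p_l-1$. Optimality of $p$ and convexity of $h$ give $\sum_l[z_l-\ln(1+z_l)]\le R$. Since $z_l-\ln(1+z_l)\ge z_l^2/(2+2|z_l|)$, we obtain
$$|z|\le3R. \tag{14}$$

The matrix $\big(p_l(B_{lk}+B_{kl})p_k\big)_{l,k\in U}$ is symmetric and nonnegative, with row sums at most $R^2d$. Its norm is thus at most $R^2d$. By (14), $|\Delta(u-p,v-p)|\le5R^4d$ for $u,v\in Z$.

Consider the known function
$$\hat A(u,v)=(u-p)^TA(v-p)-\Delta(u-p,v-p)+(u-v)^TA\tilde p .$$
It is antisymmetric and affine in each argument. On $Z\times Z$, it differs from $u^TAv$ by at most $5R^4d+2\tau$. By the minimax theorem, we can choose $v\in Z$ with $\hat A(\cdot,v)\ge0$ on $Z$. Then (11) gives
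$$u^TA\tilde v\ge-5R^4d-3\tau\qquad(u\in Z).$$
Evaluate $v$ and add the cut (12). If the cut removes all of $Z$, the stage continues.

Otherwise, pick a surviving $u\in Z$. It satisfies
$$\tau+\theta^2u^TB\tilde v\le5R^4d. \tag{15}$$
Evaluate $u$, and compute the nonnegative numbers
$$\alpha_l=\tilde u_l(B\tilde v)_l+\tilde v_l(B^T\tilde u)_l.$$
By (11) and (15), their sum is at most $20R^4q^2d$. Resolve the owners of the $O(R^4q^2)$ nodes with $\alpha_l>d/32$. Also resolve the owners of the nodes with $\min\{u_l,v_l\}<p_l/2$. By (14), there are at most $72R^2$ such nodes.

Now begin stage $J+1$ with reference vector $p$ and number $d/2$. We check (13). On $U$ we have $p\le4\min\{\tilde u,\tilde v\}$, so the new row sums are at most $16\alpha_l\le d/2$. Optimality of $p$ and $0\le h'\le1$ give, for every $u'\in Q$,
$$\sum_lu'_l/p_l\le N+\sum_lu'_l/r_l\le(J+1)N .$$

**4⁰. The cost of the cuts.** By (15), a new stage can begin only while $d\ge\tau/(5R^4)$. So there are $\tilde O(1)$ stages. Within a stage,
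$$0\le\Lambda\le\Lambda_*:=N\ln(1/\delta)+JN=\tilde O(N)\quad\text{on }Q.$$
Every step except the last raises $\min_Q\Lambda$ by at least $R$. Hence a stage has $\tilde O(N/R)$ steps, and $Q$ eventually becomes empty.

It remains to count the nodes at which $p_l>Rr_l$ at some time in a stage. Let $p^0,p^1,\dots$ be the stage's minimizers, and put $a_l^t=\min\{p_l^t/r_l,R\}$. The Bregman divergence of $h$ between $s$ and $s'$ is at least $\frac R2(h'(s)-h'(s'))^2$. Since the sets $Q$ are nested, optimality gives
$$|a^t-a^s|^2\le2R\,[\Lambda(p^t)-\Lambda(p^s)]\qquad(s<t).$$

We apply the Rademacher–Menshov dyadic argument. Each $a^t-a^0$ is a sum of increments over dyadic intervals, using at most one interval of each of $L=O(\ln n)$ lengths. For each length, the squared norms of all increments sum to at most $2R\Lambda_*$. By the Cauchy–Schwarz inequality,
$$\sum_l\max_t\,(a_l^t-a_l^0)^2\le2L^2R\Lambda_* .$$
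By (13), at most $2JN/R$ nodes have $a_l^0>R/2$. At most $8L^2\Lambda_*/R$ other nodes ever reach $R$.

Therefore all evaluations and resolutions together cost
$$\tilde O\big(M(N/R+R^4q^2)\big)=\tilde O(q^4n^{4/5})=\tilde O(n^{24/25})$$
calls, which is $O(n)$.

**5⁰. The new point.** Given $x\in[0,1]^n$, form $\pi\in\mathcal P$ by Lemma 5.2, using a point mass at $c_i$ when $|x_i-c_i|<q^{-K}$. Mix $\pi$ with the blockwise uniform vector, giving the latter weight $M\delta$. The result belongs to $\mathcal P_0$, so it violates one of the cuts (12).

For that cut, the summands of the separable function $\Psi(\cdot,\tilde v)$ are convex and $n$-Lipschitz. The mixing changes the left side of (12) by at most $3n^2M\delta=\tau$. The point masses contribute an error of at most $n^2q^{-K}\le\tau$. Lemma 5.2 now yields
$$(1-\theta)^2\Psi(x,\tilde v)+[1-(1-\theta)^2]\,\Psi(c,\tilde v)\ge-6\tau .$$
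Since $\Psi(c,\tilde v)\le\epsilon_{\rm N}(c)$ and $\theta\le1/6$, we get $\Psi(x,\tilde v)\ge-3\theta\epsilon_{\rm N}(c)-9\tau$.

By the minimax theorem, one convex combination $\bar v$ of the vectors $\tilde v$ satisfies this inequality for all $x$ at once. It can be found without further calls, since the functions $\Psi(\cdot,\tilde v)$ are known. Let $c^+$ be the vector of the players' means under $\bar v$. Concavity gives
$$\Psi(c^+,x)=-\Psi(x,c^+)\le-\Psi(x,\bar v),$$
and (10) follows. □

### 5.4. Proof of Theorem 4.2.

If $\theta=1$, use $\epsilon_{\rm N}\le W$. Otherwise $T\ge\max\{7,\vartheta\}$.

Write $\|h\|_x^2=h^T\nabla^2\varphi_i(x)h$ and $\omega(s)=s-\ln(1+s)$. We use the following standard properties of barriers ([14, Chapter 2], Nesterov [13, §§4.1–4.2]).

- If $\|h\|_x<1$, then $x+h\in\operatorname{int}X_i$.
- $\varphi_i(u)\ge\varphi_i(x)+\langle\nabla\varphi_i(x),u-x\rangle+\omega(\|u-x\|_x)$.
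- $0\le\varphi_i\le\Theta$ on $Y_i$.
- $\|u-c_i\|_{c_i}\le3\vartheta$ for $u\in X_i$.

**1⁰. A single player.**

**Lemma 5.3.** *Fix a player $i$ and $y\in Y_i$. Suppose that numbers $r_t$ and $h_t\ge0$ satisfy*
$$r_t\le\langle g_t,x_i^t-y\rangle,\qquad r_t\le h_t-v_t .$$
*Then $\sum_tr_t\le18\sqrt\vartheta\,(\ln T)\,H$, where $H=(\sum_th_t^2)^{1/2}$.*

*Proof.* Put $G_t=S_t/(4\Theta)$ and
$$\Lambda_t(u)=\sum_{s\le t}(1-\beta_s)\langle g_s,u-x_i^s\rangle+G_t\varphi_i(u).$$
If $\beta_t=1$, then $\min_{Y_i}\Lambda_t\ge\min_{Y_i}\Lambda_{t-1}$. If $\beta_t<1$, then $v_t/G_{t-1}=\beta_t/4<1/4$. The dual local norm of $g_t$ at $x_i^t$ is at most $v_t$, so in this case
$$\min_{Y_i}\Lambda_t-\min_{Y_i}\Lambda_{t-1}\ge\min_{s\ge0}\,[G_{t-1}\omega(s)-v_ts]\ge-\frac{v_t^2}{G_{t-1}}=-\frac{\beta_tv_t}4 .$$
Thus $\Lambda_T(y)\ge-S_T/4$. Since $G_T\varphi_i(y)\le S_T/4$, this gives $\sum_t(1-\beta_t)r_t\le S_T/2$. Consequently,
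$$\sum_tr_t\le\sum_t\beta_t(r_t+v_t/2). \tag{16}$$
If $H=0$, the right side is nonpositive. Otherwise we split it into three parts.

First take the rounds with $S_t\le H/(7\vartheta T)$. Since $x_i^t+(X_i-c_i)/T\subset X_i$, the dual local norm of $g_t$ at $c_i$ is at most $Tv_t$. Hence $r_t\le6\vartheta Tv_t$, and these rounds contribute at most $H$ to (16).

Next take the rounds with $S_{t-1}\ge\Theta H$. Here $\beta_t\le16v_t/H$, so $\beta_t(h_t-v_t/2)\le8h_t^2/H$. These rounds contribute at most $8H$.

The remaining rounds are consecutive, and they contribute at most $H(\sum\beta_t^2)^{1/2}$. For all but the first and last of them, both $S_{t-1}$ and $S_t$ lie between $H/(7\vartheta T)$ and $\Theta H$. Also $S_t/S_{t-1}\ge1+\beta_t^2/(16\Theta)$. Over these rounds, therefore,
$$\sum\beta_t^2\le2+32\Theta\ln(7\vartheta T\Theta)\le162\,\vartheta\ln^2T .$$
Adding the three contributions proves the lemma. □

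**2⁰. Summing over players.**

**Lemma 5.4.** *Let $h_1,\dots,h_m$ be functions on a product of Euclidean spaces, each a supremum of absolute values of affine functions. Suppose that $\sum_ih_i\le B$ on the product of the open unit balls. If $T\ge3$ and every block of $x^1,\dots,x^T$ has norm at most $R$, where $R\ge1$, then*
$$\sum_i\Big(\sum_th_i(x^t)^2\Big)^{1/2}\le7RB\sqrt{T\ln T}.$$

*Proof.* Define $p_i$ like $h_i$, using the linear parts of the affine functions. Then $h_i\le h_i(0)+p_i$. Also $p_i(x)\le[h_i(x)+h_i(-x)]/2$, so $\sum_ip_i\le B$ on the product of balls. We claim that for $\lambda\in\mathbb R_+^T$,
$$\sum_i\max_t\lambda_tp_i(x^t)\le\sqrt3\,RB\,|\lambda|. \tag{17}$$

For each $i$, choose an index $t(i)$ and a linear form $a_i$ with $|a_i(x)|\le p_i(x)$ for all $x$. Let $b_t=\sum_{i:t(i)=t}a_i$, with blocks $b_{tj}$. For any signs $\gamma_t$, the bound on $\sum_ip_i$ gives $\sum_j|\sum_t\gamma_tb_{tj}|\le B$.

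Average over the signs and use Khintchine's inequality $\mathbb E|\sum_t\gamma_tb_{tj}|\ge3^{-1/2}(\sum_t|b_{tj}|^2)^{1/2}$. We obtain
$$\sum_t\lambda_tb_t(x^t)\le R|\lambda|\sum_j\Big(\sum_t|b_{tj}|^2\Big)^{1/2}\le\sqrt3\,RB\,|\lambda| .$$
Taking the supremum over the choices proves (17).

Now let $\lambda_t=\min\{\sqrt T,\xi_t^{-1/2}\}$, with independent $\xi_t$ uniform on $(0,1)$. Then $\mathbb E|\lambda|\le\sqrt{T(1+\ln T)}$.

For a nonzero vector $p\in\mathbb R_+^T$, put $s=|p|/\sqrt2$. The indices with $p_t\ge s/\sqrt T$ satisfy $\sum p_t^2\ge s^2$. For each of them, $\Pr\{\lambda_tp_t\ge s\}=\min\{1,p_t^2/s^2\}$. These probabilities sum to at least 1, so
$$\mathbb E\max_t\lambda_tp_t\ge(1-e^{-1})\,|p|/\sqrt2 .$$

Taking expectations in (17) gives
$$\sum_i\Big(\sum_tp_i(x^t)^2\Big)^{1/2}\le4RB\sqrt{T(1+\ln T)}.$$
The constants $h_i(0)$ add at most $B\sqrt T$. □

**3⁰. Application to the game.** Fix $y\in\prod_iY_i$. For $u\in\operatorname{int}X_i$, the function $f_{i,u}(x)=F_i(u,x_{-i})$ is concave. Let $M_{i,u}$ be an affine majorant of it that is exact at $c$. Let $U_i$ be an affine majorant of $f_{i,y_i}$ that is exact at $\hat x$. Put
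$$\Sigma=\sum_i[U_i(c)-f_{i,y_i}(c)]\ge0,\qquad h_i=\sup_u|M_{i,u}-U_i| .$$

Let $\|x_j-c_j\|_{c_j}<1$ for all $j$, and put $x'=2c-x$. For every $u\in\operatorname{int}X$, convexity of $F$ and (1) give
$$\sum_i[2f_{i,u_i}(c)-f_{i,u_i}(x)-f_{i,u_i}(x')]\le\Psi(x,u)+\Psi(x',u)-2\Psi(c,u)\le4W .$$
The majorants are affine, and their errors at $x'$ are nonnegative. Hence
$$\sum_i(M_{i,u_i}-f_{i,u_i})(x)\le4W,\qquad \sum_i(U_i-f_{i,y_i})(x)\le4W+2\Sigma .$$
The definition of the stake gives $\sum_i|f_{i,u_i}(x)-f_{i,y_i}(x)|\le W$. Altogether,
$$\sum_ih_i(x)\le9W+2\Sigma .$$

Put $r_{it}=F_i(x^t)-U_i(x^t)$. Since $U_i\ge f_{i,y_i}$, we have $r_{it}\le\langle\Phi_i(x^t),x_i^t-y_i\rangle$. Moreover, for every $u\in\operatorname{int}X_i$,
$$F_i(x^t)+\langle\Phi_i(x^t),u-x_i^t\rangle\le M_{i,u}(x^t).$$
So $r_{it}\le h_i(x^t)-v_t$, where $v_t$ belongs to player $i$.

Apply Lemma 5.3 to each player, and then Lemma 5.4 with origin $c$ and $R=3\vartheta$. This gives
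$$\frac1T\sum_{i,t}r_{it}\le\frac{378\,\Theta^{3/2}}{\sqrt T}(9W+2\Sigma)\le\frac\theta2(9W+2\Sigma).$$
Because $F-\sum_iU_i$ is convex,
$$\Psi(\hat x,y)=F(\hat x)-\sum_iU_i(\hat x)\le\frac{1-\theta}T\sum_{i,t}r_{it}+\theta\,[\Psi(c,y)-\Sigma]\le\frac{11}2\,\theta W .$$

Finally, replacing an arbitrary $y\in\operatorname{int}X$ by $c+(1-1/T)(y-c)$ lowers $\Psi(\hat x,y)$ by at most $W/T\le\theta W/2$, by concavity. Hence $\epsilon_{\rm N}(\hat x)\le6\theta W$. □
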